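# Strong stationarity for variational inequalities of the second kind with unbounded operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal control of variational inequalities of the second kind whose operator is the sum of a bounded coercive part and an unbounded skew-adjoint part. The non-smooth term is convex and continuous, and the controls range over a dense subspace. We prove an optimality system that is equivalent to the primal first-order condition, with no assumption on the unknown solution and no differentiability of the solution operator. Its sign condition is an asymptotic inequality for second-order difference quotients. For a weighted $L^1$-norm and bounded operators, it reduces to the pointwise system of Betz and Yousept. For unbounded operators, it replaces the system stated in their preprint, which we show can fail at a global minimizer. For the time-discrete Bean model, our system becomes an inequality in $H_0(\operatorname{curl})$. We construct a smooth control at which the solution operator of this model, with constant coefficients, is not directionally differentiable, and we compute the strong stationarity system explicitly at that control.

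**Key words.** variational inequality of the second kind, skew-adjoint operator, strong stationarity, directional differentiability, Bean critical-state model

## 1. Introduction

An optimality system for the control of a variational inequality (VI) is called *strong stationary* if it is equivalent to the first-order condition in primal form. Regularization, as developed by Barbu [1] and used in [7, 9, 15], applies to many problems but in general yields weaker conditions. Strong stationarity goes back to Mignot and Puel [10], whose argument starts from the directional derivative of the solution operator.

For VIs of the second kind, this argument was carried out by De los Reyes and Meyer [8] under structural assumptions on the solution, and in abstract form by Christof [3] and by Christof, Meyer, Schweizer and Turek [4]. These results need a directionally differentiable solution operator. That property is characterized by second-order epi-differentiability [5] or by proto-differentiability [14], which has to be verified in each application.

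We consider the problem

$$\min_{u\in U}\ J(y,u)\quad\text{s.t.}\quad u-By-Ay\in\partial\varphi(y)\quad\text{in }H. \tag{P}$$

Here $B$ is bounded and coercive, $A$ is skew-adjoint, $\varphi$ is convex and continuous, $U$ is dense in the separable Hilbert space $H$, and $J$ is Fréchet differentiable. Betz and Yousept [2] studied the case

$$H=L^2(\Omega;\mathbb R^n),\qquad \varphi(v)=\sum_{i=1}^n\int_\Omega \mathfrak g_i|v_i|\,dx,\qquad 0\le \mathfrak g_i\in L^\infty(\Omega). \tag{1.1}$$

For bounded operators they proved directional differentiability and strong stationarity [2, Theorems 2.10 and 2.12]. For unbounded $A$ they left both questions open. They used the Yosida approximation to state a system of C-stationarity type [2, Theorem 3.8], for a tracking functional and a compactly embedded control space $U\subset\mathcal D(A)$.

Our first aim is strong stationarity for every skew-adjoint $A$. Theorem 3.3 gives such a system without compactness, without $U\subset \mathcal D(A)$, and without any condition on the state. In general its sign condition is formulated along sequences. We derive explicit conditions from it, and we recover [2, Theorem 2.12] when $A$ is bounded. The proof regularizes neither $A$ nor $\varphi$. Instead, a finite-rank feedback in the rescaled state equation produces approximations of the adjoint state in $\mathcal D(A)$, while keeping the perturbations of the control in compact sets.

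Our second aim is to settle both questions for the Bean model, the application in [2]. Theorem 4.2 gives a strong stationarity system that involves no approximating adjoint states. Theorem 4.4 shows that directional differentiability fails even for constant coefficients and a smooth control and state. At that control, the methods of [3, 4, 8] do not apply, whereas our system can be computed explicitly. It contains a sign condition on a plane, and the pointwise system is not sufficient for stationarity.

Our multiplier belongs to $\mathcal D(A)^*$, while [2, Theorem 3.8] asserts a multiplier in $L^2$. This difference is unavoidable: Proposition 4.3 is a counterexample to that theorem. All references to [2] concern the preprint version.

### 1.1. Preliminaries

All spaces are real. The scalar product and norm of $H$ are $(\cdot,\cdot)$ and $\|\cdot\|$, and we use the same symbols in all $L^2$-spaces. The space $\mathcal D(A)$ carries the graph norm. We write $F^*$ for the convex conjugate of $F$, $M^\circ$ for the polar cone of $M$, and $r^\pm=\max(\pm r,0)$. The set $\Omega\subset\mathbb R^3$ is a bounded Lipschitz domain, and $C$ is a generic constant.

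## 2. The primal optimality condition

The following assumption is in force throughout.

**Assumption 2.1.**

1. $H$ is a separable Hilbert space, and $A:\mathcal D(A)\subset H\to H$ is densely defined and skew-adjoint.
2. $B:H\to H$ is linear and bounded, and $(Bv,v)\ge\alpha\|v\|^2$ for some $\alpha>0$ and all $v\in H$.
3. $\varphi:H\to\mathbb R$ is convex and continuous.
4. $U$ is a Hilbert space that is continuously and densely embedded in $H$, and $J:H\times U\to\mathbb R$ is Fréchet differentiable.

We set $T:=B+A$, so that $T^*=B^*-A$ on $\mathcal D(A)$.

**Lemma 2.2.** *For every $u\in H$, the inclusion $u-Ty\in\partial\varphi(y)$ has a unique solution $y=S(u)\in\mathcal D(A)$. The map $S:H\to H$ is Lipschitz continuous with constant $1/\alpha$.*

*Proof.* The operators $A$, $B$ and $\partial\varphi$ are maximal monotone, and the last two are defined on all of $H$. Their sum is therefore maximal monotone by Rockafellar's sum theorem [11]. It is strongly monotone with constant $\alpha$, which gives the assertion. ∎

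Fix $\bar u\in H$, and put $\bar y:=S(\bar u)$ and $\bar j:=\bar u-T\bar y$. For $t>0$ define

$$S_t(d):=\frac{S(\bar u+td)-\bar y}{t},\qquad \varphi_t(z):=\frac{\varphi(\bar y+tz)-\varphi(\bar y)-t(\bar j,z)}{t^2}.$$

Up to a factor $2$, $\varphi_t$ is the usual second-order difference quotient [12, Chapter 13]. It is convex and continuous. Both $\varphi_t$ and $\varphi_t^*$ are nonnegative and vanish at $0$. For $s>0$ we have

$$S_t(sd)=sS_{st}(d),\qquad \varphi_t(sz)=s^2\varphi_{st}(z). \tag{2.1}$$

Moreover, $t\varphi_t(v)\ge(j-\bar j,v)$ for every $j\in\partial\varphi(\bar y)$. Hence

$$t_k\searrow0,\quad v_k\rightharpoonup v,\quad \sup_k\varphi_{t_k}(v_k)<\infty\quad\Longrightarrow\quad (j-\bar j,v)\le0\quad\forall j\in\partial\varphi(\bar y). \tag{2.2}$$

**Lemma 2.3.** *For $d\in H$, the element $\eta=S_t(d)$ is the unique solution of $\zeta:=d-T\eta\in\partial\varphi_t(\eta)$. It satisfies*

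$$\|\eta\|\le\|d\|/\alpha,\qquad \|A\eta+\zeta\|\le C\|d\|,\qquad \varphi_t(\eta)+\varphi_t^*(\zeta)\le\|d\|^2/\alpha .$$

*Proof.* Since $\partial\varphi_t(z)=(\partial\varphi(\bar y+tz)-\bar j)/t$, the characterization and the first bound follow from Lemma 2.2. The second bound follows from $A\eta+\zeta=d-B\eta$. Finally, $\varphi_t(\eta)+\varphi_t^*(\zeta)=(\zeta,\eta)=(d-B\eta,\eta)\le(d,\eta)$. ∎

We call $\bar u\in U$ *B-stationary* if

$$\liminf_{t\searrow0}\frac{J(S(\bar u+td),\bar u+td)-J(\bar y,\bar u)}{t}\ge0\qquad\forall d\in U. \tag{2.3}$$

Every local minimizer of (P) is B-stationary. If $S$ is directionally differentiable, (2.3) is the primal condition [2, (2.41)].

**Lemma 2.4.** *Let $\bar u\in U$ and $q:=\partial_yJ(\bar y,\bar u)\in H$. Then $\bar u$ is B-stationary if and only if there is $p\in H$ such that*

$$(p,d)+\partial_uJ(\bar y,\bar u)d=0\qquad\forall d\in U, \tag{2.4}$$

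$$\limsup_{t\searrow0}\,\big[(p,d)-(q,S_t(d))\big]\le0\qquad\forall d\in H. \tag{2.5}$$

*Proof.* The quotient in (2.3) equals $(q,S_t(d))+\partial_uJ(\bar y,\bar u)d+o(1)$. Thus (2.4) and (2.5) imply (2.3).

Conversely, (2.3) for $\pm d$ gives $|\partial_uJ(\bar y,\bar u)d|\le\|q\|\|d\|/\alpha$. So (2.4) has a solution $p\in H$, and (2.5) holds for $d\in U$. The maps $S_t$ have a common Lipschitz constant, so (2.5) extends to $H$ by density. ∎

The common Lipschitz constant also shows that (2.5), if valid, holds uniformly for $d$ in compact subsets of $H$.

## 3. Strong stationarity for (P)

### 3.1. The adjoint inequality

Lemma 2.3 controls the sum $A\eta+\zeta$, but not its two terms separately. We choose the test elements accordingly.

**Definition 3.1.** A sequence $(t_k,z_k)$ with $t_k\searrow0$ and $z_k\in\mathcal D(A)$ is a *test sequence* if there are $\zeta_k\in H$ such that

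$$\sup_k\big[\|z_k\|+\|Az_k+\zeta_k\|+\varphi_{t_k}(z_k)+\varphi_{t_k}^*(\zeta_k)\big]<\infty .$$

For given $t_k$ this is a convex condition, and $z_k$ need not solve any VI. For instance, $\zeta_k=0$ is admissible whenever $z_k$ is bounded in $\mathcal D(A)$ and $\varphi_{t_k}(z_k)$ is bounded.

**Proposition 3.2.** *Let $\bar u,p,q\in H$. Then (2.5) holds if and only if, for every test sequence $(t_k,z_k)$, there are $p_k\in\mathcal D(A)$ such that, with $\mu_k:=T^*p_k-q$,*

$$p_k\rightharpoonup p\ \text{ in }H,\qquad \limsup_{k\to\infty}\big[\varphi_{t_k}(z_k+p_k)-\varphi_{t_k}(z_k)+(\mu_k,z_k+p_k)\big]\le0. \tag{3.1}$$

To interpret (3.1), replace $\varphi_{t_k}$ by the indicator function of a closed convex cone $Q$ and take all sequences constant. The condition then says that $z+p\in Q$ and $(\mu,z+p)\le0$ for all $z\in Q$. These are the classical sign conditions $p\in Q$ and $\mu\in Q^\circ$.

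*Proof.* Assume (2.5), and fix a test sequence. For $\pi\in\mathcal D(A)$ set

$$\Lambda_k(\pi):=\varphi_{t_k}(z_k+\pi)-\varphi_{t_k}(z_k)+(T^*\pi-q,z_k+\pi).$$

*Step 1: A lower bound.* Write $w=z_k+\pi$. Skew-adjointness gives

$$(T^*\pi,w)=(Tw,w-z_k)=(Bw,w-z_k)+(Az_k,w).$$

By the Fenchel–Young inequality,

$$(Az_k,w)\ge(Az_k+\zeta_k,w)-\varphi_{t_k}(w)-\varphi_{t_k}^*(\zeta_k).$$

When we insert this into $\Lambda_k(\pi)$, the terms $\varphi_{t_k}(w)$ cancel. Definition 3.1 then yields a constant $C_0$, independent of $k$ and $\pi$, with

$$\Lambda_k(\pi)\ge\tfrac\alpha2\|z_k+\pi\|^2-C_0. \tag{3.2}$$

*Step 2: Finite-rank feedback.* Let $P_m$ be finite-rank orthogonal projections increasing to the identity. Lemma 2.2, applied to $B+mP_m$ and $\varphi_{t_k}$, provides $w\in\mathcal D(A)$ with

$$mP_m(z_k+p-w)-Tw\in\partial\varphi_{t_k}(w).$$

Put $\pi_{k,m}:=w-z_k$ and $d:=mP_m(p-\pi_{k,m})$. Then $w=S_{t_k}(d)$ by Lemma 2.3. The subgradient inequality gives

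$$\varphi_{t_k}(w)-\varphi_{t_k}(z_k)\le(d-Tw,\pi_{k,m}),$$

and hence $\Lambda_k(\pi_{k,m})\le(d,\pi_{k,m})-(q,w)$. Since

$$(d,p-\pi_{k,m})=m\|P_m(p-\pi_{k,m})\|^2=\|d\|^2/m,$$

we obtain

$$\Lambda_k(\pi_{k,m})+m\|P_m(p-\pi_{k,m})\|^2\le(p,d)-(q,S_{t_k}(d)). \tag{3.3}$$

*Step 3: Passage to the limit.* By (3.2) and (3.3), $\|d\|^2/m\le C_0+C\|d\|$. Thus $d$ lies in a closed ball $K_m$ of the finite-dimensional space $P_mH$, centered at $0$ and independent of $k$. As (2.5) is uniform on $K_m$,

$$0\le\omega_m(t):=\max_{d\in K_m}\big[(p,d)-(q,S_t(d))\big]\to0\qquad\text{as }t\searrow0.$$

Choose $m_k\to\infty$ so slowly that $\omega_{m_k}(t_k)\to0$, and set $p_k:=\pi_{k,m_k}$. Then $\limsup_k\Lambda_k(p_k)\le0$ by (3.3). Furthermore, (3.2) and (3.3) show that $p_k$ is bounded and that $\|P_{m_k}(p-p_k)\|^2\le C/m_k$. Therefore $p_k\rightharpoonup p$, which proves (3.1).

*Step 4: The converse.* Let $d\in H$, $t_k\searrow0$ and $s>0$. Put $z_k:=S_{t_k}(d)/s=S_{st_k}(d/s)$. By Lemma 2.3, $(st_k,z_k)$ is a test sequence and $d/s-Tz_k\in\partial\varphi_{st_k}(z_k)$. For the associated $p_k$, the bracket in (3.1) is therefore at least

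$$(d/s-Tz_k,p_k)+(T^*p_k-q,z_k+p_k)=\frac{(d,p_k)-(q,S_{t_k}(d))}{s}+(Bp_k,p_k)-(q,p_k).$$

It follows that $\limsup_k[(p,d)-(q,S_{t_k}(d))]\le s\,(q,p)$. Letting $s\searrow0$ gives (2.5). ∎

We can now state the main result.

**Theorem 3.3.** *Let Assumption 2.1 hold. Let $\bar u\in U$, $\bar y=S(\bar u)$ and $q=\partial_yJ(\bar y,\bar u)$. Then $\bar u$ is B-stationary if and only if there are an adjoint state $p\in H$ and a multiplier $\mu\in\mathcal D(A)^*$ such that*

$$\langle\mu,z\rangle=(p,Tz)-(q,z)\qquad\forall z\in\mathcal D(A), \tag{3.4a}$$

$$(p,d)+\partial_uJ(\bar y,\bar u)d=0\qquad\forall d\in U, \tag{3.4b}$$

$$\text{every test sequence admits }p_k\in\mathcal D(A)\text{ satisfying (3.1)}. \tag{3.4c}$$

*In particular, (3.4) holds at every local minimizer of* (P)*. The pair $(p,\mu)$ is unique and satisfies*

$$(j-\bar j,p)\le0\qquad\forall j\in\partial\varphi(\bar y), \tag{3.5a}$$

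$$\delta:=(q,p)-(Bp,p)\ge0, \tag{3.5b}$$

$$\langle\mu,z\rangle\le2\sqrt{\delta\,c(z)}\qquad\forall z\in\mathcal D(A)\ \text{ with }\ c(z):=\liminf_{t\searrow0}\varphi_t(z)<\infty. \tag{3.5c}$$

*Proof.* The equivalence follows from Lemma 2.4 and Proposition 3.2. Uniqueness follows from (3.4a), (3.4b) and the density of $U$.

For the test sequence $z_k=0$, condition (3.1) reads

$$\limsup_k\big[\varphi_{t_k}(p_k)+(Bp_k,p_k)-(q,p_k)\big]\le0.$$

Hence $\varphi_{t_k}(p_k)$ is bounded, and (2.2) gives (3.5a). The weak lower semicontinuity of $v\mapsto(Bv,v)$ gives (3.5b).

For (3.5c), choose $t_k\searrow0$ with $\varphi_{t_k}(z)\to c(z)$, and let $\lambda>0$. By (2.1), $(t_k/\lambda,\lambda z)$ is a test sequence. The associated multipliers satisfy $(\mu_k,z)\to\langle\mu,z\rangle$ and $\liminf_k(\mu_k,p_k)\ge-\delta$. Dropping the first term in (3.1), we get $\lambda\langle\mu,z\rangle\le\lambda^2c(z)+\delta$. It remains to divide by $\lambda$ and take the infimum over $\lambda>0$. ∎

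**Remark 3.4.** By (3.4a), $\mu\in H$ if and only if $p\in\mathcal D(A)$. In that case (3.5b) reads $(\mu,p)\le0$, which is the kind of sign condition obtained by regularization [7].

### 3.2. Pointwise conditions

Define the cone

$$\mathcal R:=\{z\in\mathcal D(A):\ \varphi_t(z)=0\text{ for all sufficiently small }t>0\}.$$

**Lemma 3.5.** *Let $\bar u,q\in H$, let $p$ belong to the closure of $\mathcal R$ in $\mathcal D(A)$, and put $\mu=T^*p-q$. Suppose that $(\mu,v)\le0$ whenever $t_k\searrow0$, $v_k\rightharpoonup v$ and $\sup_k\varphi_{t_k}(v_k)<\infty$. Then (2.5) holds.*

*Proof.* Let $t_k\searrow0$, $\eta_k=S_{t_k}(d)$ and $\zeta_k=d-T\eta_k$. Then

$$(p,d)-(q,\eta_k)=(\zeta_k,p)+(\mu,\eta_k).$$

Lemma 2.3 and the hypothesis give $\limsup_k(\mu,\eta_k)\le0$.

For $z\in\mathcal R$ and $\lambda>0$, we have $\varphi_{t_k}(\lambda z)=0$ for large $k$, so that $\lambda(\zeta_k,z)\le\varphi_{t_k}^*(\zeta_k)\le\|d\|^2/\alpha$. Thus $\limsup_k(\zeta_k,z)\le0$. Since $\zeta_k$ is bounded in $\mathcal D(A)^*$, the same is true for $z=p$. ∎

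In the case (1.1), the inclusion $\bar j\in\partial\varphi(\bar y)$ means that $|\bar j_i|\le \mathfrak g_i$ and $\bar j_i\bar y_i=\mathfrak g_i|\bar y_i|$ a.e. Consequently,

$$\varphi_t(z)=\frac1{t^2}\sum_{i=1}^n\int_\Omega \mathfrak g_i|\bar y_i+tz_i|-\bar j_i(\bar y_i+tz_i)\,dx. \tag{3.6}$$

The cones of [2, (2.17), (2.27)], which are polar to each other by [2, Lemma 2.9], are

$$\begin{aligned}
\mathcal Q(\bar u)&=\{v\in H:\ \bar j_iv_i=\mathfrak g_i|v_i|\text{ a.e. on }\{\bar y_i=0\},\ i=1,\dots,n\},\\
\mathcal C(\bar u)&=\{v\in H:\ \pm v_i\le0\text{ a.e. on }\{\bar j_i=\pm \mathfrak g_i\},\ v_i\bar y_i=0\text{ a.e.},\ i=1,\dots,n\}.
\end{aligned}$$

**Corollary 3.6.** *Assume (1.1), and let $(p,\mu)$ satisfy (3.4a) and (3.4b).*

1. *If $\bar u$ is B-stationary, then $p\in\mathcal Q(\bar u)$, $\langle\mu,z\rangle\le0$ for all $z\in\mathcal R$, and $\langle\mu,\bar y\rangle=0$.*
2. *If $\bar u$ is B-stationary and $C_c^\infty(\Omega;\mathbb R^n)\subset\mathcal D(A)$, then $\pm\mu_i$ is a nonpositive Radon measure on every open set on which $\bar j_i=\pm \mathfrak g_i$ a.e. Moreover, $\mu_i$ vanishes on every open set on which $|\bar y_i|$ has a positive essential infimum.*
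3. *If $\mathcal R$ is $H$-dense in $\mathcal Q(\bar u)$ and $p$ belongs to the closure of $\mathcal R$ in $\mathcal D(A)$, then $\bar u$ is B-stationary if and only if $\mu\in\mathcal C(\bar u)$.*
4. *If $A$ is bounded, then $\bar u$ is B-stationary if and only if $p\in\mathcal Q(\bar u)$ and $\mu\in\mathcal C(\bar u)$.*

*Proof.* Suppose that $(j-\bar j,v)\le0$ for all $j\in\partial\varphi(\bar y)$. Choosing $j_i=\mathfrak g_i\operatorname{sgn}v_i$ on $\{\bar y_i=0\}$ and $j_i=\bar j_i$ elsewhere shows that $v\in\mathcal Q(\bar u)$. Hence $\mathcal Q(\bar u)$ contains all limits in (2.2), and assertion 1 follows from (3.5a), (3.5c) and $\pm\bar y\in\mathcal R$.

Let $b_i$ be the $i$-th unit vector. By (3.6), $\pm\chi b_i\in\mathcal R$ if $0\le\chi\in C_c^\infty(O)$ and $\bar j_i=\pm\mathfrak g_i$ a.e. on $O$. Likewise, $\chi b_i\in\mathcal R$ for every $\chi\in C_c^\infty(O)$ if $\operatorname{ess\,inf}_O|\bar y_i|>0$. This gives assertion 2.

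In assertion 3, necessity follows from assertion 1 by density, and sufficiency follows from Lemmas 3.5 and 2.4.

Finally, let $A$ be bounded and $z\in\mathcal Q(\bar u)$. Replace $z_i$ by $0$ on $\{0<m|\bar y_i|<|z_i|\}$. By (3.6), the resulting functions lie in $\mathcal R$, and they converge to $z$ as $m\to\infty$. Thus $\overline{\mathcal R}=\mathcal Q(\bar u)$, and assertion 4 follows from assertions 1 and 3. ∎

Assertion 4 is the strong stationarity result of [2, Theorem 2.12].

## 4. Application to the Bean critical-state model

Let $H=L^2(\Omega;\mathbb R^6)$, $y=(e,h)$ and $u=(f,g)$. The state system is

$$\nu_1e-\operatorname{curl}h+j=f,\qquad \nu_2h+\operatorname{curl}e=g,\qquad j\in\partial\varphi(e), \tag{4.1}$$

where $\nu_1,\nu_2\in L^\infty(\Omega;\mathbb R^{3\times3})$ are symmetric and uniformly positive definite. This corresponds to $B=\operatorname{diag}(\nu_1,\nu_2)$ and

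$$A(e,h)=(-\operatorname{curl}h,\operatorname{curl}e),\qquad\mathcal D(A)=V\times H(\operatorname{curl}),\qquad V:=H_0(\operatorname{curl}).$$

The functionals $\varphi$ and $\varphi_t$ depend on the electric component only, and we identify $\bar j$ with its electric component. The Bean law in [2] is

$$\varphi(e)=\int_\Omega j_c\,(|e_1|+|e_2|+|e_3|)\,dx,\qquad 0\le j_c\in L^\infty(\Omega). \tag{4.2}$$

Theorem 4.2 holds for every convex continuous $\varphi$ on $L^2(\Omega;\mathbb R^3)$, so it also covers the isotropic law $\int_\Omega j_c|e|\,dx$. We write $p=(p_e,p_h)$, and similarly for $q$ and $d$.

### 4.1. Strong stationarity

We equip $V$ with the scalar product

$$a(v,w):=(\nu_1v,w)+(\nu_2^{-1}\operatorname{curl}v,\operatorname{curl}w)$$

and the associated norm $\|\cdot\|_V$.

**Definition 4.1.** A function $\Phi:V\to[0,\infty]$ is a *curvature functional* at $\bar u$ if, for some sequence $t_k\searrow0$,

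$$\tfrac12\|v\|_V^2+\Phi(v)\le\liminf_k\big[\tfrac12\|v_k\|_V^2+\varphi_{t_k}(v_k)\big]\qquad\text{whenever }v_k\rightharpoonup v\text{ in }V,$$

and every $v\in V$ has a *recovery sequence* $v_k\rightharpoonup v$ along which the bracket converges to the left-hand side.

Thus $\frac12\|\cdot\|_V^2+\Phi$ is a weak $\Gamma$-limit. On a separable Hilbert space, every sequence of functionals bounded below by $\frac12\|\cdot\|^2$ has a subsequence converging in this sense [6, Chapter 8], and the limit obeys the same lower bound. Hence every sequence $t_k\searrow0$ has a subsequence that generates a curvature functional. Clearly $\Phi(0)=0$. By (2.1), $s^{-2}\Phi(s\,\cdot)$ is again a curvature functional for each $s>0$.

**Theorem 4.2.** *Consider* (P) *with the state system (4.1). A control $\bar u\in U$ is B-stationary if and only if there are $p=(p_e,p_h)\in V\times L^2(\Omega;\mathbb R^3)$ and $\mu_e\in V^*$ satisfying (3.4b) and*

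$$\nu_2p_h-\operatorname{curl}p_e=q_h, \tag{4.3a}$$

$$\langle\mu_e,v\rangle=(\nu_1p_e-q_e,v)+(p_h,\operatorname{curl}v)\qquad\forall v\in V, \tag{4.3b}$$

$$\Phi(v+p_e)+\langle\mu_e,v+\tfrac12p_e\rangle\le\Phi(v)\qquad\text{for all }v\in V\text{ and all curvature functionals }\Phi. \tag{4.3c}$$

*Proof. Step 1: Reduction to $V$.* For $d\in H$, define $\hat d\in V$ by

$$a(\hat d,v)=(d_e,v)+(\nu_2^{-1}d_h,\operatorname{curl}v)\qquad\forall v\in V.$$

The map $d\mapsto\hat d$ is onto, because $d=(\nu_1v,\operatorname{curl}v)$ gives $\hat d=v$. Eliminating $h$ from (4.1), we find

$$S_t(d)=\big(\eta,\nu_2^{-1}(d_h-\operatorname{curl}\eta)\big),\qquad \eta=\hat S_t(\hat d):=\operatorname*{argmin}_{v\in V}\big[\tfrac12\|v-\hat d\|_V^2+\varphi_t(v)\big].$$

In the same way, $(\bar j,v)=a(\hat{\bar u}-\bar e,v)$ for $v\in V$. Thus $\hat S_t$ and $\varphi_t|_V$ are the objects of Section 2 for the *reduced problem*, in which $(H,B,A,\bar u)$ is replaced by $(V,I,0,\hat{\bar u})$.

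Define $\tilde q\in V$ by $a(\tilde q,v)=(q_e,v)-(\nu_2^{-1}q_h,\operatorname{curl}v)$. If $p_e\in V$ and (4.3a), (4.3b) hold, substitution gives

$$\langle\mu_e,v\rangle=a(p_e-\tilde q,v),\qquad (p,d)-(q,S_t(d))=a(p_e,\hat d)-a(\tilde q,\hat S_t(\hat d)). \tag{4.4}$$

In that case (2.5) is equivalent to the same condition for $(p_e,\tilde q)$ in the reduced problem.

*Step 2: Necessity.* Let $(p,\mu)$ be given by Theorem 3.3. Inserting $z=(0,\pm w)$ in (3.5c) yields

$$(p_e,\operatorname{curl}w)=(\nu_2p_h-q_h,w)\qquad\forall w\in H(\operatorname{curl}).$$

Hence $p_e\in V$ and (4.3a) holds. Define $\mu_e$ by (4.3b).

Let $\Phi(v)<\infty$, and let $v_k$ be a recovery sequence. Then $(t_k,v_k)$ is a test sequence for the reduced problem. Proposition 3.2 provides $p_k\rightharpoonup p_e$ in $V$ with

$$\limsup_k\big[\varphi_{t_k}(v_k+p_k)-\varphi_{t_k}(v_k)+a(p_k-\tilde q,v_k+p_k)\big]\le0.$$

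We insert the identity $2a(p_k,v_k+p_k)=\|v_k+p_k\|_V^2-\|v_k\|_V^2+\|p_k\|_V^2$. Definition 4.1 and the weak lower semicontinuity of the norm then give

$$\Phi(v+p_e)+\langle\mu_e,v+p_e\rangle\le\Phi(v).$$

Applied to $s^{-2}\Phi(s\,\cdot)$ at $v/s$, this becomes

$$\Phi(v+sp_e)+s\langle\mu_e,v+sp_e\rangle\le\Phi(v).$$

We use this with $s=1/N$ at the points $v+ip_e/N$, $i=0,\dots,N-1$, and sum:

$$\Phi(v+p_e)+\langle\mu_e,v\rangle+\tfrac{N+1}{2N}\langle\mu_e,p_e\rangle\le\Phi(v).$$

Letting $N\to\infty$ proves (4.3c).

*Step 3: Sufficiency.* Let $d\in H$ and $t_k\searrow0$. After passing to a subsequence, $t_k$ generates some $\Phi$, and $\hat S_{t_k}(\hat d)\rightharpoonup\eta$ in $V$. By Definition 4.1, $\eta$ minimizes $\frac12\|\cdot-\hat d\|_V^2+\Phi$. In particular $\Phi(\eta)<\infty$. Minimality and the rescaled form of (4.3c) give, for $s>0$,

$$s\,a(\hat d-\eta,p_e)-\tfrac{s^2}2\|p_e\|_V^2\le\Phi(\eta+sp_e)-\Phi(\eta)\le-s\langle\mu_e,\eta+\tfrac s2p_e\rangle.$$

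Divide by $s$ and let $s\searrow0$. By (4.4), we obtain $a(p_e,\hat d)\le a(\tilde q,\eta)$. Since the original sequence $t_k$ was arbitrary, (2.5) follows, and Lemma 2.4 completes the proof. ∎

The choice $v=0$ in (4.3c) gives $\langle\mu_e,p_e\rangle\le-2\Phi(p_e)$ for every $\Phi$. For the law (4.2), formulas (3.5c) and (3.6) also give $\langle\mu_e,\chi\bar e\rangle=0$ for every Lipschitz function $\chi$.

### 4.2. Regularity of the multiplier

For $J=\frac12\|y-y_d\|^2+\frac\kappa2\|u\|_U^2$, it is asserted in [2, Theorem 3.8] that every local minimizer admits $p\in U$ and $\mu\in H$ satisfying, among other conditions,

$$\mu=T^*p-(\bar y-y_d),\qquad p+\kappa\bar u=0,\qquad \mu_i\bar y_i=0\ \text{ a.e. for all }i. \tag{4.5}$$

The second equation may be read literally or in the sense of (3.4b). The argument in [2, (3.22)] identifies these readings, that is, the Riesz representatives of $\partial_uJ$ in $U$ and in $H$.

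**Proposition 4.3.** *There are data satisfying* [2, Assumption 3.1] *and a global minimizer of* (P) *at which (4.5) has no solution $(p,\mu)\in U\times H$ under either reading. At this minimizer, the multiplier of Theorem 3.3 does not belong to $H$.*

*Proof.* Take (4.1) and (4.2) with $\nu_1=\nu_2=I$ and $j_c=\kappa=1$. Let $U=H_0^3(\Omega;\mathbb R^6)$ with the full $H^3$-norm. By the Sobolev embedding, there is $\rho>0$ such that $\|u\|_U\le\rho$ implies $|f+\operatorname{curl}g|\le1$ a.e. For such $u$ we have $S(u)=(0,g)$.

Choose $y_d=(0,h_d)$ with $h_d\notin H(\operatorname{curl})$ and $\|h_d\|<\rho$. The quadratic functional $\frac12\|g-h_d\|^2+\frac12\|u\|_U^2$ is minimized at $\bar u=(0,\bar g)$, where

$$(\bar g,g)_{H^3}=(h_d-\bar g,g)\qquad\forall g\in H_0^3(\Omega;\mathbb R^3). \tag{4.6}$$

Its minimal value is less than $\rho^2/2$. Hence $\|\bar u\|_U<\rho$, and $\bar u$ is a global minimizer of (P).

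By (4.6), the solution of (3.4b) is $p=(0,\bar g-h_d)\notin\mathcal D(A)$. Thus $p\notin U$, and $\mu\notin H$ by Remark 3.4.

Under the literal reading, $p=(0,-\bar g)$, and the magnetic component of $\mu$ is $h_d-2\bar g$. Then (4.5) and (4.6) give

$$0=(h_d-2\bar g,\bar g)=\|\bar g\|_{H^3}^2-\|\bar g\|^2.$$

This forces $\bar g=0$, and so $h_d=0$ by (4.6), a contradiction. ∎

### 4.3. Failure of directional differentiability

Let $\Omega$ be the unit ball, and take (4.1) and (4.2) with $\nu_1=\nu_2=I$ and $j_c=1$. Put $\sigma(x):=x_1+x_2$ and $\Gamma:=\{\sigma=0\}$. For $r>0$ let

$$\beta(r):=e^{-1/r},\qquad\theta(r):=1+\tfrac12\sin\log r,\qquad\gamma(r):=\beta(r)^{\theta(r)},$$

and set $\beta(0)=\gamma(0)=0$. Since $(\theta(r)/r)'<0$, both $\beta$ and $\gamma$ are increasing. They take values in $[0,1)$, and $\beta(|\sigma|)$ and $\gamma(|\sigma|)$ are smooth. With the unit vectors $b_1,b_2,b_3$ of $\mathbb R^3$, define

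$$\bar e:=(1-|x|^2)\beta(|\sigma|)\,b_1,\qquad \bar j:=b_1+(1-\gamma(|\sigma|))\,b_2,\qquad \bar h:=\tfrac12(|x|^2-1)\,\bar j\times x,$$

$$\bar u=(\bar f,\bar g):=(\bar e-\operatorname{curl}\bar h+\bar j,\ \bar h+\operatorname{curl}\bar e). \tag{4.7}$$

All these fields are smooth on $\overline\Omega$. Since $\bar j\in\partial\varphi(\bar e)$, we have $S(\bar u)=(\bar e,\bar h)$. On $\partial\Omega$, the field $\bar f=(x\cdot\bar j)x$ is normal and $\bar g$ is tangential. So $\bar u$ belongs to the control space used in [2, Section 4].

Let $W:=\{w:\ wb_1\in V\}$, with the norm of $V$. After extension by zero, $W$ consists of the functions that vanish outside $\Omega$ and satisfy $w,\partial_2w,\partial_3w\in L^2(\mathbb R^3)$. For a.e. $x_1$ we thus have $w(x_1,\cdot)\in H^1(\mathbb R^2)$. The standard properties of $H^1$, applied to these slices, show the following:

- $w$ has $L^2$-traces on the planes $\{\sigma=r\}$, and they depend continuously on $r$.
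- $w^\pm\in W$, and $w^\pm|_\Gamma=(w|_\Gamma)^\pm$.
- If $w|_\Gamma=0$, then $w\mathbf 1_{\{\pm\sigma>0\}}\in W$.

Moreover, if $w\in W$ vanishes outside an open convex set $O\subset\Omega$, then dilation and mollification approximate $w$ in $W$ by functions in $C_c^\infty(O)$.

**Theorem 4.4.** *Consider the data above and the control (4.7).*

1. *There is $d\in C_c^\infty(\Omega;\mathbb R^6)$ such that $S_t(d)$ has no weak limit in $H$ as $t\searrow0$.*
2. *Let $U\ni\bar u$ and $J$ satisfy Assumption 2.1. Then $\bar u$ is B-stationary if and only if there are $p$ and $\mu_e$ satisfying (3.4b), (4.3a), (4.3b) and*

$$p_e=wb_1\ \text{ with }w\in W,\qquad \langle\mu_e,vb_1\rangle=0\quad\forall v\in W,\qquad w|_\Gamma\ge0. \tag{4.8}$$

*Proof.* In this proof, subscripts on vector fields denote components and superscripts denote sequence indices. Formula (3.6) becomes

$$\varphi_t(v)=\frac1t\int_\Omega2\Big(v_1+\frac{\bar e_1}t\Big)^-+\gamma(|\sigma|)\,v_2^++\big(2-\gamma(|\sigma|)\big)v_2^-+|v_3|\,dx. \tag{4.9}$$

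In particular, $t\varphi_t(v)\ge\int_\Omega\gamma(|\sigma|)|v_2|+|v_3|\,dx$. By weak lower semicontinuity,

$$t_k\searrow0,\quad v^k\rightharpoonup v\text{ in }V,\quad\sup_k\varphi_{t_k}(v^k)<\infty\quad\Longrightarrow\quad v\in Wb_1. \tag{4.10}$$

*Step 1: Scales at which $\Gamma$ imposes no constraint.* Let $r_k=e^{\pi/2-2\pi k}$, so that $\theta(r_k)=3/2$, and put $t_k:=\beta(r_k)^{5/4}$. For $0\le\chi\in C_c^\infty(\Omega)$ define

$$v^k:=-\chi b_1+\chi\mathbf 1_{\{|\sigma|<r_k\}}(b_1+b_2).$$

The field $\mathbf 1_{\{|\sigma|<r_k\}}(b_1+b_2)$ is the gradient of a Lipschitz function of $\sigma$. The curl of the second summand is therefore $\mathbf 1_{\{|\sigma|<r_k\}}\nabla\chi\times(b_1+b_2)$, which tends to $0$ in $L^2$.

The component $v_1^k$ vanishes on $\{|\sigma|<r_k\}$. On the rest of $\operatorname{supp}\chi$ we have $\bar e_1/t_k\ge c\,\beta(r_k)^{-1/4}$ with some $c>0$. Hence, for large $k$, only the second term in (4.9) contributes, and

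$$v^k\to-\chi b_1\ \text{ in }V,\qquad \varphi_{t_k}(v^k)\le C\gamma(r_k)/t_k=C\beta(r_k)^{1/4}\to0. \tag{4.11}$$

*Step 2: Scales at which $\Gamma$ imposes a constraint.* Let $\rho_k=e^{-\pi/2-2\pi k}$ and $\tau_k:=\beta(\rho_k)^{3/4}$. We claim that

$$v^k\rightharpoonup v\text{ in }V,\quad\sup_k\varphi_{\tau_k}(v^k)<\infty\quad\Longrightarrow\quad v=wb_1\text{ with }w\in W,\ w|_\Gamma\ge0. \tag{4.12}$$

By (4.10), only the sign of the trace needs proof. Fix $\lambda\in(0,1)$ so close to $1$ that

$$\theta(\lambda\rho_k)/\lambda=\big(1-\tfrac12\cos\log\lambda\big)/\lambda\le\tfrac23.$$

On the layer $L_k:=\{x\in\Omega:\lambda\rho_k<\sigma<\rho_k\}$ we then have $\gamma(\sigma)\ge\beta(\rho_k)^{2/3}$ and $\bar e_1/\tau_k\le\beta(\rho_k)^{1/4}$. We combine (4.9) with $|L_k|\le C\rho_k$ and the pointwise inequality

$$(v_1-v_2)^-\le(v_1+\bar e_1/\tau_k)^-+v_2^++\bar e_1/\tau_k.$$

This gives

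$$\frac1{\rho_k}\int_{L_k}(v_1^k-v_2^k)^-\,dx\le\frac{\beta(\rho_k)^{1/12}}{\rho_k}\,\varphi_{\tau_k}(v^k)+C\beta(\rho_k)^{1/4}\to0. \tag{4.13}$$

Let $0\le\chi\in C_c^\infty(\Omega)$. Let $\psi_k$ be the continuous function that equals $0$ on $(-\infty,\lambda\rho_k]$, equals $1$ on $[\rho_k,\infty)$, and is affine in between. For $z\in V$, testing $\operatorname{curl}z$ with $\chi\psi_k(\sigma)b_3$ yields

$$\ell_k(z):=\frac1{(1-\lambda)\rho_k}\int_{L_k}\chi(z_1-z_2)\,dx=\int_\Omega\psi_k(\sigma)\big[\chi(\operatorname{curl}z)_3-z\cdot\operatorname{curl}(\chi b_3)\big]\,dx.$$

The right-hand side shows, by dominated convergence, that $\ell_k$ converges in the norm of $V^*$. Consequently,

$$\int_{\mathbb R^2}(\chi w)|_\Gamma\,dx_1dx_3=\lim_k\ell_k(wb_1)=\lim_k\ell_k(v^k)\ge0,$$

where the inequality follows from (4.13). This proves (4.12).

*Step 3: Proof of assertion 1.* Choose $0\le\chi\in C_c^\infty(\Omega)$ with $\chi|_\Gamma\not\equiv0$. Put $z=-\chi b_1$ and $d=(z,\operatorname{curl}z)$, so that $\hat d=z$. Comparison with the fields in (4.11) gives

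$$\tfrac12\|\hat S_{t_k}(z)-z\|_V^2\le\tfrac12\|v^k-z\|_V^2+\varphi_{t_k}(v^k)\to0.$$

On the other hand, Lemma 2.3 for the reduced problem and (4.12) show that a subsequence of $\hat S_{\tau_k}(z)$ converges weakly to some $wb_1$ with $w|_\Gamma\ge0$. This limit differs from $z$.

*Step 4: Necessity of (4.8).* Let $\bar u$ be B-stationary, and apply Theorem 4.2. First take $\Phi$ generated by a subsequence of $\tau_k$. Inequality (4.3c) with $v=0$ shows that $\Phi(p_e)<\infty$. Applying (4.12) to a recovery sequence gives the first and third conditions in (4.8).

Next take $\Phi$ generated by a subsequence of the sequence $t_k$ from Step 1. By (4.9) and (4.11), $\Phi(s\chi b_1)=0$ for all $s\in\mathbb R$ and $0\le\chi\in C_c^\infty(\Omega)$. Then (4.3c) gives $\langle\mu_e,s\chi b_1+\frac12p_e\rangle\le0$ for all $s$, so $\langle\mu_e,\chi b_1\rangle=0$. These functions $\chi$ span a dense subspace of $W$, and the second condition follows.

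*Step 5: Sufficiency of (4.8).* Since $w^-|_\Gamma=0$, we can approximate $w^-$ separately on the two half balls. Thus $w^-$ is the limit in $W$ of functions $\chi_m\in C_c^\infty(\Omega\setminus\Gamma)$. On $\operatorname{supp}\chi_m$, the function $\bar e_1$ has a positive lower bound. By (4.9), $\varphi_t((w^+-\chi_m)b_1)=0$ for small $t$.

Hence $p_e$ belongs to the closure of the cone $\mathcal R$ of the reduced problem. By (4.8) and (4.10), the other hypothesis of Lemma 3.5 also holds for that problem. Lemma 3.5, (4.4) and Lemma 2.4 now show that $\bar u$ is B-stationary. ∎

**Remark 4.5.** The trace condition in (4.8) is not implied by the pointwise conditions of the bounded case. Take $\chi$ as in Step 3, and set $p=(-\chi b_1,0)$ and $J(y,u)=(T^*p,y)-(p,u)$. Then (3.4a) and (3.4b) hold with a smooth $p\in\mathcal Q(\bar u)$ and with $\mu=0\in\mathcal C(\bar u)$, but $\bar u$ is not B-stationary. Together with Proposition 4.3, this shows that for the Maxwell operator the pointwise system [2, (2.40)] is neither necessary nor sufficient for B-stationarity.

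**Remark 4.6.** Alternating behavior along two sequences of scales is a classical source of non-differentiability; see Shapiro [13]. The mechanism in Theorem 4.4 comes from the structure of $H(\operatorname{curl})$. Near $\Gamma$, a gradient can transfer a perturbation from the component $e_1$ to the component $e_2$ at little cost in the norm of $V$. The ratio of $\gamma$ to $\beta$ decides at which scales this transfer is also cheap for $\varphi_t$.

## References

[1] V. Barbu. *Optimal Control of Variational Inequalities.* Pitman, Boston, 1984.

[2] L. Betz and I. Yousept. Optimal control of elliptic variational inequalities with bounded and unbounded operators. Preprint SPP1962-068, 2018.

[3] C. Christof. *Sensitivity Analysis of Elliptic Variational Inequalities of the First and the Second Kind.* Dissertation, TU Dortmund, 2018.

[4] C. Christof, C. Meyer, B. Schweizer, and S. Turek. Strong stationarity for optimal control of variational inequalities of the second kind. In *Non-Smooth and Complementarity-Based Distributed Parameter Systems.* Birkhäuser, 2022.

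[5] C. Christof and G. Wachsmuth. Differential sensitivity analysis of variational inequalities with locally Lipschitz continuous solution operators. arXiv:1711.02720, 2017.

[6] G. Dal Maso. *An Introduction to $\Gamma$-Convergence.* Birkhäuser, Boston, 1993.

[7] J. C. De los Reyes. Optimal control of a class of variational inequalities of the second kind. *SIAM J. Control Optim.*, 49(4):1629–1658, 2011.

[8] J. C. De los Reyes and C. Meyer. Strong stationarity conditions for a class of optimization problems governed by variational inequalities of the second kind. *J. Optim. Theory Appl.*, 168(2):375–409, 2016.

[9] A. Laurain, M. Winckler, and I. Yousept. Shape optimization for superconductors governed by H(curl)-elliptic variational inequalities. arXiv:2006.09903, 2020.

[10] F. Mignot and J.-P. Puel. Optimal control in some variational inequalities. *SIAM J. Control Optim.*, 22(3):466–476, 1984.

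[11] R. T. Rockafellar. On the maximality of sums of nonlinear monotone operators. *Trans. Amer. Math. Soc.*, 149:75–88, 1970.

[12] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis.* Springer, Berlin, 1998.

[13] A. Shapiro. Directionally nondifferentiable metric projection. *J. Optim. Theory Appl.*, 81:203–204, 1994.

[14] G. Wachsmuth. From resolvents to generalized equations and quasi-variational inequalities: existence and differentiability. arXiv:2109.13569, 2021.

[15] I. Yousept. Optimal control of non-smooth hyperbolic evolution Maxwell equations in type-II superconductivity. *SIAM J. Control Optim.*, 55(4):2305–2332, 2017.
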